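# Ever Better Learners of Context Free Grammars Need Not Settle on a Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer's algorithm learns context free grammars from positive structural examples using a finite set of contexts, and over-generalizes when this set is too small. If every generation learns from the previous one and all context sets lie in one finite set, the language is known to stop changing. We ask what happens when the learners improve without bound, generation $n$ using at least all contexts of size at most $h(n)$. For non-decreasing $h$, we show that this forces every context free language to stabilize if and only if $\log^* h(n)-n$ is unbounded above. Otherwise some language changes in every generation, even though each learner keeps all the contexts of its teacher. Its grammars grow as a tower of exponentials, which is the fastest possible rate. The same rate is critical for the sample size when the contexts are read off random examples. For linear grammars, by contrast, one generation suffices.

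## 1 Introduction

The context free languages cannot be identified in the limit from positive examples [7], even when the examples are unlabeled parse trees. Learning algorithms therefore restrict the class of grammars [12] or take a parameter which selects a learnable subclass [6]. In Seginer's algorithm [13] the parameter is a finite set of contexts. (Sets of contexts ordered by inclusion also underlie the later string learner of Clark, Eyraud and Habrard [5], which uses membership queries.) When the context set is inadequate, the algorithm converges to a larger context free language, which can then be passed to another learner.

Seginer proves two facts about this process. First, each context free language is learned exactly once the context set is large enough. Second, repeated learning stabilizes if the context sets of all generations are contained in a single finite set. Together they suggest a question. Suppose that every learner keeps the contexts of its teacher and adds more, so that every context is eventually used. Must the language stabilize? Every fixed language is learned correctly by all sufficiently late learners. But the language is not fixed, and the errors of one generation may create distinctions too fine for the next.

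Work on iterated learning in other models would lead one to expect stabilization. In Kirby's simulations [9], imperfect transmission makes languages more regular. Chains of Bayesian learners with a fixed sample size converge to their prior [8], and Chazelle and Wang [4] showed that, for a finite hypothesis space, sample sizes growing logarithmically in the generation number suffice to sustain the original language with high probability. This is the closest result we know on improving learners. It does not apply here, since our learners acquire new hypotheses as they acquire new contexts.

We show that the answer is negative and find the exact rate of improvement which guarantees stabilization. The size up to which generation $n$ uses all contexts must, for every $\kappa$, at some time reach a tower of twos of height $n+\kappa$. Sufficiency (section 3) follows from the fact that one generation increases the complexity of a language by at most an exponential. For necessity we construct a language which keeps up this rate forever. The construction first makes improving learners behave as though they forgot old contexts (section 4). It then uses their over-generalization to run a program which writes an exponentially larger copy of the language (section 5). The plan is that of von Neumann's self-reproducing automata [11], with the learner acting as the constructor.

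The context sets need not be handed to the learners by an adversary. They arise, with high probability, when Seginer's own selection rule is applied to growing samples from one fixed distribution (section 6). Each tree in the example has just one node with more than one non-terminal child. Without such a node, the same kind of learners stabilize after a single generation (section 2).

## 2 The Learner and Its Generations

We fix a finite set $\Sigma$ of terminals and a bound $r$ on the degree of nodes. A *tree* is a terminal or a tuple $\langle T_1,\dots,T_l\rangle$ of trees with $1\le l\le r$. In the second case it is *proper*. Terminals have depth 0. A *context* $c$ is a tree with one leaf replaced by a hole $*$, and $c(T)$ is the result of filling the hole with $T$. The *size* of a tree or context is its number of nodes, and $\mathcal W_h$ is the set of contexts of size at most $h$. For a set $E$ of trees, $\mathrm{Con}(E)$ is the set of contexts $c$ with $c(T)\in E$ for some $T$.

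A *language* $L$ is a set of proper trees, its *sentences*. For a proper tree $T$ let $C_L(T)=\{c: c(T)\in L\}$. Proper trees with the same set $C_L(T)$ form a *class*, and the number of classes is the *index* of $L$. A language is *context free* if it is the set of unlabeled parse trees of a context free grammar. This is equivalent to having finite index ([10],[12]). A grammar with $q$ non-terminals gives index at most $2^q$, since the class of a tree is determined by the set of non-terminals which derive it.

A *context set* is a finite set $\mathcal C$ of contexts containing $*$. Subsets of $\mathcal C$ are ordered by inclusion, and a terminal is comparable only with itself. Given $L$ and $\mathcal C$, we define a function ctx and a relation $\sqsubseteq$ by recursion on depth. For a terminal, $\mathrm{ctx}(\sigma)=\sigma$. For proper trees $S=\langle S_1,\dots,S_l\rangle$ and $T=\langle T_1,\dots,T_l\rangle$ of the same degree,

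$$S\sqsubseteq T\iff \mathrm{depth}(S)\le\mathrm{depth}(T)\ \text{ and }\ \mathrm{ctx}(S_i)\le \mathrm{ctx}(T_i)\text{ for all } i,$$

$$\mathrm{ctx}(T)=\{c\in\mathcal C: c(S)\in L\text{ for some }S\sqsubseteq T\}.$$

We put $L^{\mathcal C}=\{T: *\in\mathrm{ctx}(T)\}$. This is the language of the rule set $\mathcal R^L$ of [13], with the rules unfolded. All we need about the algorithm itself is Theorem 1 of [13]: if $L$ is context free, then on any sample in which every sentence occurs infinitely often the algorithm converges to a grammar for $L^{\mathcal C}$. (The bound $r$ only prevents a subtree with empty ctx from being generalized to trees of unbounded degree. No sentence of our example has such a subtree.)

The relation $\sqsubseteq$ is reflexive and transitive. This gives the first two of the following facts. The third follows from the second by induction on $c$, and the fourth from the second and third.

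$$C_L(T)\cap\mathcal C\subseteq\mathrm{ctx}(T),\qquad S\sqsubseteq T\Rightarrow \mathrm{ctx}(S)\subseteq\mathrm{ctx}(T),$$

$$S\sqsubseteq T\Rightarrow c(S)\sqsubseteq c(T),\qquad c\in \mathrm{ctx}(T)\Rightarrow c(T)\in L^{\mathcal C}.$$

A sequence $\mathcal C_0,\mathcal C_1,\dots$ of context sets defines the *generations* $L^{(0)}=L$ and $L^{(n+1)}=(L^{(n)})^{\mathcal C_n}$. They form an ascending chain, which *stabilizes* if it is eventually constant.

We say that $\mathcal C$ *separates* $L$ if it meets every non-empty set of the form $C_L(S)\setminus C_L(T)$. The second part of the next lemma is contained in the proof of Theorem 2 of [13].

**Lemma 1.** *Let $\rho(T)=C_L(T)\cap\mathcal C$ for proper trees and $\rho(\sigma)=\sigma$ for terminals. Suppose that $C_L(S)\subseteq C_L(T)$ whenever $S$ and $T$ are proper trees of the same degree with $\mathrm{depth}(S)\le\mathrm{depth}(T)$ and $\rho(S_i)\le\rho(T_i)$ for all $i$. Then $L^{\mathcal C}=L$. In particular, this holds if $\mathcal C$ separates $L$.*

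*Proof.* We show $\mathrm{ctx}(T)=\rho(T)$ by induction on depth. If $S\sqsubseteq T$, the induction hypothesis applies to the children of both trees, so $C_L(S)\subseteq C_L(T)$. Hence $\mathrm{ctx}(T)\subseteq\rho(T)$, and the other inclusion always holds. If $\mathcal C$ separates $L$, then $\rho(S_i)\le\rho(T_i)$ means that $T_i$ may replace $S_i$ in any sentence. Replacing the children one at a time gives the hypothesis. □

A context set is *closed* if, whenever it contains a composite $c(c')$ of two contexts, it contains $c$. Every example containing $c(c')$ contains $c$. Therefore the rule proposed in [13] of selecting the contexts which occur at least a given number of times in an initial segment of the sample always yields a closed set. A language is *linear* if no node of a sentence has two proper children. For these languages our question has a simple answer. The argument is modeled on the usual one for suffix closed observation tables ([1],[2]).

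**Theorem 1.** *If $L$ is linear, $\mathcal C_0$ is closed and $\mathcal C_0\subseteq\mathcal C_n$ for all $n$, then $L^{(n)}=L^{(1)}$ for all $n\ge1$.*

*Proof.* Let ctx and $\sqsubseteq$ refer to $L$ and $\mathcal C_0$. We claim that for $c\in\mathcal C_0$ and proper $T$, $c(T)\in L^{(1)}$ implies $c\in\mathrm{ctx}(T)$. The proof is by induction on the depth of the hole, the case $c=*$ being the definition. Otherwise write $c=c'(c'')$, where the hole of $c''$ is the $i$'th child of its root. Since $c'\in\mathcal C_0$, induction gives $S\sqsubseteq c''(T)$ with $c'(S)\in L$. The child $S_i$ is proper because $\mathrm{ctx}(S_i)\le\mathrm{ctx}(T)$. By linearity the other children of $S$ are terminals, so they equal the corresponding children of $c''$. Thus $c(S_i)\in L$ and $c\in\mathrm{ctx}(S_i)\subseteq\mathrm{ctx}(T)$.

It follows that $\mathrm{ctx}(T)=C_{L^{(1)}}(T)\cap\mathcal C_0$. If $S,T$ satisfy the conditions in Lemma 1 for $L^{(1)}$ and $\mathcal C_n$, we therefore have $S\sqsubseteq T$. Then $c(S)\sqsubseteq c(T)$ for every $c$, so $C_{L^{(1)}}(S)\subseteq C_{L^{(1)}}(T)$. By Lemma 1, $(L^{(1)})^{\mathcal C_n}=L^{(1)}$. □

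## 3 Stabilizing under Fast Growth

We first bound the effect of one generation. The bound does not depend on the context set.

**Lemma 2.** *There is an integer $\alpha\ge1$, depending only on $r$ and $|\Sigma|$, such that if $L$ has index $s$ then $L^{\mathcal C}$ has index at most $2^{\alpha s}$ for every context set $\mathcal C$.*

*Proof.* On proper trees, each value of ctx is a union of sets $C_L(S)\cap\mathcal C$, so there are at most $2^s$ values. The *profile* of a proper tree consists of its class and the sequence of ctx values of its children. There are at most $P=sr(2^s+|\Sigma|)^r$ profiles. Call the least depth at which a profile occurs a *threshold*. Then $\mathrm{ctx}(T)$ is determined by the ctx values of the children of $T$ and the set of thresholds not exceeding $\mathrm{depth}(T)$.

Let $\theta$ be a threshold and $\theta'$ the largest threshold below it, or 0 if there is none. We show that $\theta\le\theta'+s2^s+1$. Define the *state* of a proper tree $T$ to consist of its class, $\mathrm{ctx}(T)$ and $\min(\mathrm{depth}(T),\theta')$. A terminal is its own state. For trees of depth less than $\theta$, the state is a function of the states of the children. Hence, if $R_j$ is the set of states of trees of depth at most $j$, and $R_j=R_{j+1}$ for some $j\le\theta-2$, then $R_j=R_{\theta-1}$.

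A state which first appears after depth $\theta'$ has last component $\theta'$, and there are at most $s2^s$ such states. So if $\theta>\theta'+s2^s+1$ then $R_{\theta-2}=R_{\theta-1}$. In any tree of depth $\theta$ we could then replace the children by trees of depth at most $\theta-2$ without changing the profile. This contradicts $\theta$ being a threshold.

All thresholds are therefore at most $D=P(s2^s+1)$. The pair $(\mathrm{ctx}(T),\min(\mathrm{depth}(T),D))$ is a function of the corresponding pairs of the children, and it determines whether $T\in L^{\mathcal C}$. So the index of $L^{\mathcal C}$ is at most $2^s(D+1)$, which is at most $2^{\alpha s}$ for a suitable $\alpha$. □

Let $\mathrm{tow}(0,z)=z$, $\mathrm{tow}(n+1,z)=2^{\mathrm{tow}(n,z)}$ and $\mathrm{tow}(n)=\mathrm{tow}(n,1)$. Let $\log^* z$ be the least $n$ with $z\le\mathrm{tow}(n)$.

**Theorem 2.** *For every context free language $L$ there is a number $\kappa$ such that, for every sequence of context sets and every $n$, the contexts occurring in the sentences of $L^{(n)}$ of size at most $\mathrm{tow}(n+\kappa)$ separate $L^{(n)}$.*

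*Proof.* Consider a language $M$ of index $s$. Each class contains a tree of depth at most $s$. If $C_M(S)\setminus C_M(T)$ is non-empty, choose a context $c$ in it whose hole has least depth. At each node on the path to the hole, record the classes of the subtrees of $c(S)$ and $c(T)$. These pairs are distinct, since otherwise the path could be shortened. So the hole has depth less than $s^2$. Now replace $S$, and the proper trees hanging off the path, by trees of the same classes and of depth at most $s$. We obtain a sentence of size at most $(r+1)^{s^2+s}$ which contains a context of $C_M(S)\setminus C_M(T)$.

Increase $\alpha$ so that $(r+1)^{s^2+s}\le\mathrm{tow}(2,2\alpha s)$ for all $s\ge1$. Let $s_n$ be the index of $L^{(n)}$. By Lemma 2, $2\alpha s_{n+1}\le 2\alpha 2^{\alpha s_n}\le 2^{2\alpha s_n}$. It suffices to choose $\kappa$ with $2\alpha s_0\le\mathrm{tow}(\kappa-2)$. □

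## 4 Hiding a String Language

By Theorem 1, closed context sets can keep a string language changing only if some contexts are dropped. We obtain the effect of dropping contexts by attaching two *masks* to each string. A sentence with a short mask is grammatical whatever the string is. Only contexts with long masks carry information, and they stop doing so when over-generalization raises the length which counts as short.

Let $A=\{0,1,\mathsf d,\mathsf e,\mathsf f,\sharp,\bullet\}$, $\Sigma=A\cup\{\bot,\mathsf z\}$ and $r=3$. Words over $A$ are represented by the trees $[\varepsilon]=\langle\bot\rangle$ and $[wa]=\langle[w],a\rangle$. Put $Z=\langle\mathsf z\rangle$, and for $K\subseteq A^*$ write $[K]=\{[w]:w\in K\}$ and $[K]_Z=[K]\cup\{Z\}$. Define

$$\Omega=\{\langle T,U,U'\rangle: T\in[A^*]_Z,\ U,U'\in[\mathsf d^*]_Z\},$$

and let $L_K$ consist of the trees of $\Omega$ with at least one child in $[K]_Z$. The second and third children are the masks.

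For a context $c$, let $Y_c$ be the set of proper trees $S$ with $c(S)\in\Omega$. If $Y_c$ is empty, $c$ plays no part in the learning of $L_K$. If $Y_c$ is non-empty and $c\ne *$, then $Y_c$ is one of the four sets $[A^*]$, $[A^*]_Z$, $[\mathsf d^*]$, $[\mathsf d^*]_Z$, and two children of the root of $c$ do not contain the hole. We call such a context *idle* if one of these two children is in $[K]_Z$, and *critical* otherwise. For an idle context, $c(S)\in L_K$ exactly when $S\in Y_c$.

Let $\mathcal D$ be a finite, non-empty, suffix closed set of words. We say that $\mathcal C$ *realizes* $\mathcal D$ for $K$ if the following two conditions hold.

1. Each of the four sets above is $Y_c$ for some idle $c\in\mathcal C$.
2. For some $U\in[\mathsf d^*\setminus K]$, the critical contexts of $\mathcal C$ are exactly the contexts $c_v$ with $v\in\mathcal D$, where $c_v([w])=\langle[wv],U,U\rangle$ for all $w$.

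A *gap* is a word outside $\mathcal D$ all of whose proper suffixes are in $\mathcal D$. Every word outside $\mathcal D$ ends in exactly one gap.

**Lemma 3.** *If $\mathcal C$ realizes $\mathcal D$ for $K$, then $(L_K)^{\mathcal C}=L_{K'}$ for some $K'\supseteq K$. Writing $x(w)=\{v\in\mathcal D: wv\in K'\}$, this set has the following properties.*

*(a) Every word of $K'\setminus K$ has the form $w\gamma$, where $\gamma$ is a gap and there is a word $u$ with $u\gamma\in K$, $|u|\le|w|$ and $x(u)\subseteq x(w)$.*

*(b) If $\gamma$ is a gap, $u\gamma\in K$, $u\notin\mathsf d^*$, $|u|\le|w|$ and $x(u)\subseteq x(w)$, then $w\gamma\in K'$.*

*Proof.* We first show, by induction on the depth of a proper tree $T$, that an idle $c\in\mathcal C$ is in $\mathrm{ctx}(T)$ only if $T\in Y_c$. (The converse is immediate.) Let $S\sqsubseteq T$ with $S\in Y_c$. If $S$ is $[\varepsilon]$ or $Z$, then $T=S$. Otherwise $S=[ua]$ and $T=\langle T_1,a\rangle$ with $\mathrm{ctx}([u])\le\mathrm{ctx}(T_1)$. By condition 1 and induction, $T_1=[w]$ for a word $w$, and $w\in\mathsf d^*$ if $u\in\mathsf d^*$. Hence $T\in Y_c$.

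Define for now $x(w)=\{v\in\mathcal D:c_v\in\mathrm{ctx}([w])\}$ and $K'=\{w:\varepsilon\in x(w)\}$. Then $K\subseteq K'$. Write $u\preceq w$ if $|u|\le|w|$ and $\mathrm{ctx}([u])\subseteq\mathrm{ctx}([w])$. Sentences have degree 3 at the root, so $*\notin\mathrm{ctx}([u])$. By the first paragraph, the inclusion therefore says that $x(u)\subseteq x(w)$ and that $u\in\mathsf d^*$ implies $w\in\mathsf d^*$. The definition of ctx gives

$$x(\varepsilon)=\mathcal D\cap K,\qquad x(wa)=\{v\in\mathcal D: uav\in K\text{ for some }u\preceq w\}.\tag{1}$$

Since $u\preceq w$ implies $ua\preceq wa$, and $uv\in K$ implies $v\in x(u)$ for $v\in\mathcal D$, it follows that

$$x(w)=\{v\in\mathcal D: uv\in K\text{ for some }u\preceq w\}.\tag{2}$$

Comparing (1) and (2), for $av\in\mathcal D$ we have $av\in x(w)$ if and only if $v\in x(wa)$. As $\mathcal D$ is suffix closed, this can be iterated to give $x(w)=\{v\in\mathcal D:wv\in K'\}$. In particular, by (1), $K'$ and $K$ agree on $\mathcal D$. For a gap $\gamma=av$, the word $w\gamma$ is in $K'$ if and only if $v\in x(wa)$, that is, if and only if $u\gamma\in K$ for some $u\preceq w$. This proves (a) and (b).

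It remains to compute the sentences. Suppose $S\in L_K$ and $S\sqsubseteq T$. The idle contexts show that $T\in\Omega$. Some child $S_i$ is in $[K]_Z$, so $c_\varepsilon\in\mathrm{ctx}(S_i)\subseteq\mathrm{ctx}(T_i)$ and $T_i\in[K']_Z$. Hence $T\in L_{K'}$.

Conversely, a tree $T\in L_{K'}\setminus L_K$ has a child $[w]$ with $w\in K'$. If this is the first child, use (2) to replace it by $[u]$ with $u\in K$ and $u\preceq w$. If it is a mask, replace it by $Z$. Here $\mathrm{ctx}(Z)$ consists of $c_\varepsilon$ and the idle contexts of $\mathcal C$ with $Z\in Y_c$, all of which are in $\mathrm{ctx}([w])$. In both cases we obtain $S\in L_K$ with $S\sqsubseteq T$. □

## 5 A Language Which Never Stabilizes

The string language will contain a catalog of all instructions of a simple kind of program. Each instruction is guarded by a *lock*, a suffix which prevents generalization as long as it belongs to $\mathcal D$. Leaving some locks out of $\mathcal D$ selects a program, and the learner adds to the language what this program accepts. Since a catalog is very regular, the program can accept a catalog exponentially larger than the one it came from.

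A *program* has a finite set of *gates*, including an initial gate $\iota$ and an output gate $o$, and a set of *instructions* $(y_1,y_2,b,y_3)$, where $b\in A$ and the $y_i$ are gates. We require $y_1,y_2\ne o$ and $y_3\ne\iota$. Put $\delta(\varepsilon)=\{\iota\}$, and let $\delta(vb)$ be the set of gates $y_3$ for which there is an instruction $(y_1,y_2,b,y_3)$ with $y_1,y_2\in\delta(v)$. The program *accepts* $v$ if $o\in\delta(v)$. Programs are alternating automata [3] read backwards, and we use their familiar succinctness.

A *pattern* is a non-empty word of letters and variables. It denotes the set of words obtained by substituting a bit for each variable.

**Lemma 4.** *A union of patterns of total length $\ell$ is accepted by a program with at most $3\ell+2$ gates.*

*Proof.* For a pattern $\pi_1\cdots\pi_l$ take gates $q_0=\iota,q_1,\dots,q_l=o$, and gates $\xi_0,\xi_1$ for each variable $\xi$. Different patterns share only $\iota$ and $o$. If $\pi_j$ is a letter, use the instruction $(q_{j-1},q_{j-1},\pi_j,q_j)$. If it is the first occurrence of $\xi$, use $(q_{j-1},q_{j-1},b,q_j)$ and $(q_{j-1},q_{j-1},b,\xi_b)$ for both bits $b$. If it is a later occurrence, use $(q_{j-1},\xi_b,b,q_j)$ for both bits. Finally, the instructions $(\xi_b,\xi_b,a,\xi_b)$, for all $a\in A$, preserve the value of $\xi$. By induction on $j$, these instructions put $q_j$ in $\delta(v)$ exactly when $v$ matches $\pi_1\cdots\pi_j$. □

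We now define the catalogs. Their parameters are

$$m_0=32,\quad m_{n+1}=2^{m_n/4},\qquad \lambda_{-1}=0,\quad\lambda_n=\lambda_{n-1}+3m_n+7,$$

$$k_n=2n,\qquad p_n=\lambda_n+k_n+1.$$

Since $m_{n+1}/8\ge 2^{m_n/8}$, we have $p_n\ge m_n\ge\mathrm{tow}(n)$. When $n$ is fixed we write $m,\lambda,k$ for $m_n,\lambda_n,k_n$.

The *ordinary names* are the words of $\{0,1\}^m$ beginning with 0. Among them are $\iota=0^m$ and $o=01^{m-1}$. There is one further name, the *guard* $g=1^m$. An *entry* is a tuple $t=(a,y_1,y_2,b,y_3)$, where $a,b\in A$ and the three names are either all ordinary or all equal to $g$. Give the letters $a\in A$ distinct codes $\hat a\in\{0,1\}^3$. Let $\bar a=\mathsf e$ for $a\ne\mathsf e$, and $\bar{\mathsf e}=\mathsf f$, so that always $\bar a\ne a$. With $\hat t=\hat a\,y_1y_2\,\hat b\,y_3$, define

$$\varphi(a,y)=\hat a\,y\,{\bullet}\,\mathsf d^k,\qquad \beta(t)=\hat t\,\sharp\,{\bullet}\,\mathsf d^k,$$

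$$u_t=\mathsf d^{\lambda_{n-1}}\,\hat t\,\bar a,\qquad u_{\rm in}=\mathsf d^{\lambda},\qquad u_{\rm out}=\mathsf d^{\lambda-1}\mathsf e.$$

The words $u_t,u_{\rm in},u_{\rm out}$ are distinct and all have length $\lambda$. The suffix $\varphi(a,y)$ will mean that gate $y$ is on and the last letter read was $a$. The suffix $\beta(t)$ is the lock of $t$. The catalog $\mathrm{Cat}_n$ consists of the following words, where $t=(a,y_1,y_2,b,y_3)$ ranges over all entries.

- (C1) $u_t\,\varphi(a,y_1)$ and $u_t\,\varphi(a,y_2)$.
- (C2) $u_t\,b\,\varphi(b,y_3)$.
- (C3) $u_t\,\beta(t)$.
- (C4) $u_{\rm in}\,\varphi(0,\iota)$, $u_{\rm in}\,\varphi(0,g)$, $u_{\rm out}\,\varphi(\mathsf d,o)$ and $u_{\rm out}\,\varphi(\mathsf d,g)$.
- (C5) $u_{\rm out}\,\mathsf d^{k+1}$, and $\mathsf d^j$ for $0\le j\le p_n$.

Earlier generations leave other words behind. Let $O_n=\{\mathsf d^{\lambda_j-1}\mathsf e\,\mathsf d^{k_j+1}:0\le j<n\}$. We say that $K$ is *of stage $n$* if $K=\mathrm{Cat}_n\cup O_n\cup J$, where $J$ is any set of words each ending in ${\bullet}\,\mathsf d^j$ for some $j<k_n$. Such a set contains $\mathsf d^j$ exactly when $j\le p_n$.

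Next we choose the program. Apart from the words $\mathsf d^j$ with $j\le p_n$, every word of $\mathrm{Cat}_{n+1}$ has the form $\mathsf d^{\lambda}v\,\mathsf d^{k+1}$, where $v$ ends in $\mathsf d$. Let $M_n$ be the set of these words $v$, and write $m'=m_{n+1}\ge256$. The words (C1)–(C3) are described by $49\cdot2\cdot4$ patterns, one for each choice of $a$, $b$, the kind of entry and the word. The words (C4) and (C5) need $5+(p_{n+1}-p_n)=3m'+14$ more. Each pattern has length at most $6m'+16$. By Lemma 4, $M_n$ is accepted by a program with at most

$$3(3m'+406)(6m'+16)+2\le (m')^3\le 2^{m-1}$$

gates. We fix such a program and identify its gates with ordinary names of stage $n$, respecting $\iota$ and $o$.

An entry $(a,y_1,y_2,b,y_3)$ is *open* if $(y_1,y_2,b,y_3)$ is an instruction of this program or its names are all $g$. Otherwise it is *locked*. Let $G_n$ consist of $O_n$, the words (C1) and (C4), and the words (C3) for locked entries. Let $\mathcal D_n$ be the set of suffixes of words of $G_n$.

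**Lemma 5.** *If $K$ is of stage $n$ and $\mathcal C$ realizes $\mathcal D_n$ for $K$, then the set $K'$ of Lemma 3 is of stage $n+1$.*

*Proof.* The set $\mathcal D_n$ contains every $\varphi(a,y)$. It contains no word $b\,\varphi(b,y)$, because in (C1) and (C4) the letter before $\varphi(a,y)$ differs from $a$. It contains $\beta(t)$ exactly when $t$ is locked. It contains neither $\mathsf d^{k+1}$ nor ${\bullet}\,\mathsf d^j$ for $j<k$. So the gaps in which words of $K$ end are of four kinds:

- (i) $b\,\varphi(b,y)$, for the words (C2);
- (ii) a suffix of $\beta(t)$ ending in $\sharp\,{\bullet}\,\mathsf d^k$, for the words (C3) with $t$ open;
- (iii) ${\bullet}\,\mathsf d^j$ with $j<k$, for the words of $J$;
- (iv) $\mathsf d^{k+1}$, for the words (C5) with this ending.

By Lemma 3(a), every word of $K'\setminus K$ ends in one of these gaps. If the word is $wv$ with $v\in\mathcal D_n$, its gap is longer than $v$.

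We first compute $x(u)$ when $u$ is $u_t$ or $u_{\rm out}$. Suppose $v\in\mathcal D_n$ and $uv\in K'\setminus K$. The gap of $uv$ includes the last letter of $u$, which is $\mathsf e$ or $\mathsf f$. These letters occur only as the first letter of a gap of kind (i). The gap is thus preceded by $\lambda-1$ letters in $uv$, whereas in $K$ it is always preceded by $\lambda$ letters. This contradicts Lemma 3(a). Also, $uv$ is not in $J$, since its final ${\bullet}\,\mathsf d^j$ would be a suffix of $v$. Nor is it in $O_n$, whose words have no $\mathsf e$ or $\mathsf f$ in position $\lambda$. So $x(u)$ can be read off the catalog:

$$x(u_t)=\{\varphi(a,y_1),\varphi(a,y_2)\}\ \text{ for open }t,\qquad x(u_{\rm out})=\{\varphi(\mathsf d,o),\varphi(\mathsf d,g)\}.\tag{3}$$

Next, let $v$ be $\beta(t)$ for a locked $t$, or $\mathsf d^{\lambda-j}\varphi(0,\iota)$ for some $0\le j<\lambda$. Then $v\in\mathcal D_n$, and $v$ is not a proper suffix of any gap listed above. So $wv\in K'$ implies $wv\in K$. The only word of $K$ ending in $v$ is $u_tv$ in the first case and $\mathsf d^jv$ in the second. Hence

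$$x(u)\subseteq x(w)\ \Rightarrow\ w=u,\qquad\text{if }u=u_t\text{ with }t\text{ locked, or }u=\mathsf d^j\text{ with }j<\lambda.\tag{4}$$

We now show that the learner runs the program. Let $F(w)=\{(a,y):\varphi(a,y)\in x(w)\}$. We claim that $(b,y)\in F(w)$ if and only if either $w\,\varphi(b,y)\in\mathrm{Cat}_n$, or $w=w'b$ and some open entry $(a,y_1,y_2,b,y)$ has $(a,y_1),(a,y_2)\in F(w')$.

For the forward direction, a word $w\,\varphi(b,y)$ of $K$ is in the catalog. If the word is in $K'\setminus K$, its gap is $b\,\varphi(b,y)$. By Lemma 3(a), $w=w'b$ with $|w'|\ge\lambda$ and $x(u_t)\subseteq x(w')$ for an entry $t=(a,y_1,y_2,b,y)$. If $t$ were locked, (4) would give $w'=u_t$ and the word would be in $K$. So $t$ is open, and (3) applies. This argument also shows that $F$ is empty on words shorter than $\lambda$. The converse direction therefore follows from (3) and Lemma 3(b).

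By the claim and induction on $|w|$, $F(w)$ is empty unless $w$ begins with some $u_t$, with $u_{\rm out}$ or with $u_{\rm in}$. If $w$ begins with $u_t$, the names in $F(w)$ are all ordinary or all $g$, as are those of $t$. If $w$ properly extends $u_{\rm out}$, the only name in $F(w)$ is $g$, since no instruction reads $o$. Finally,

$$F(u_{\rm in}v)=\{a\}\times(\delta(v)\cup\{g\}),\qquad\text{where }a\text{ is the last letter of }0v.\tag{5}$$

Thus $F(w)$ contains both an ordinary name and the guard only if $w=u_{\rm out}$ or $w$ begins with $u_{\rm in}$.

We can now determine the new words $w\,\mathsf d^{k+1}$. The words $u$ with $u\,\mathsf d^{k+1}\in K$ are $\mathsf d^j$ for $j<\lambda$, $u_{\rm in}$ and $u_{\rm out}$. By (4), the first of these contribute nothing new. If $x(u_{\rm in})\subseteq x(w)$, then $F(w)$ contains $(0,\iota)$ and $(0,g)$. As no instruction writes $\iota$, (5) gives $w=u_{\rm in}$, and again nothing is new. By (3) and (5), $x(u_{\rm out})\subseteq x(w)$ holds exactly when $w=u_{\rm out}$ or $w\in u_{\rm in}M_n$. By both parts of Lemma 3, the words of $K'\setminus K$ with a gap of kind (iv) are therefore exactly those of $\mathsf d^{\lambda}M_n\mathsf d^{k+1}$.

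These words and the words $\mathsf d^j$ of $K$ make up $\mathrm{Cat}_{n+1}$. The word $u_{\rm out}\mathsf d^{k+1}$ and $O_n$ make up $O_{n+1}$. Every other word of $K'$, old or new, ends in ${\bullet}\,\mathsf d^j$ with $j\le k_n<k_{n+1}$. □

It remains to realize the sets $\mathcal D_n$ by increasing context sets. Let $U_j=[\mathsf d^{p_j+1}]$. Let $E_n$ consist of the trees of $\Omega$ of size at most $p_n$ and the trees $\langle[w],U_j,U_j\rangle$ with $j\le n$ and $w\in G_j$. These sets are finite and increasing, and their union is $\Omega$.

**Lemma 6.** *Let $K$ be of stage $n$. Then $E_n\subseteq L_K$, and if $\mathrm{Con}(E_n)\subseteq\mathcal C\subseteq\mathrm{Con}(E_n)\cup\mathcal W_{p_n}$, then $(L_K)^{\mathcal C}=L_{K'}\neq L_K$ for some $K'$ of stage $n+1$.*

*Proof.* Every mask of size at most $p_n$ is in $[K]_Z$, and so is $U_j$ for $j<n$. Together with $G_n\subseteq K$, this gives $E_n\subseteq L_K$. A critical context contains a complete mask outside $[K]_Z$. So a critical context of $\mathcal C$ must come from a tree $\langle[w],U_n,U_n\rangle$ with $w\in G_n$. Since $w\in K$, its hole lies in the first child. The critical contexts of $\mathcal C$ are thus exactly the $c_v$ with $v\in\mathcal D_n$ and $U=U_n$. Idle contexts of all four kinds occur in $\langle[\mathsf d],[\mathsf d],Z\rangle\in E_n$. Hence $\mathcal C$ realizes $\mathcal D_n$, and Lemmas 3 and 5 apply. The tree $\langle U_n,U_n,U_n\rangle$ is in $L_{K'}$ but not in $L_K$. □

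**Theorem 3.** *There are a context free language $L$ and closed context sets $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ with $\mathcal W_{\mathrm{tow}(n)}\subseteq\mathcal C_n$, such that $L^{(n)}\ne L^{(n+1)}$ for every $n$. Moreover, every context free grammar for $L^{(n+1)}$ has more than $\mathrm{tow}(n)$ non-terminals.*

*Proof.* Take $L=L_{\mathrm{Cat}_0}$, which is context free because $\mathrm{Cat}_0$ is finite, and $\mathcal C_n=\mathrm{Con}(E_n)\cup\mathcal W_{p_n}$. These sets are closed and increasing. By Lemma 6, $L^{(n)}=L_K$ for a set $K$ of stage $n$, and $L^{(n)}\ne L^{(n+1)}$. The tree $\langle[\mathsf d^{i+j}],U_n,U_n\rangle$ is in $L^{(n)}$ exactly when $i+j\le p_n$. So the trees $[\mathsf d^i]$ with $0\le i\le p_n$ lie in different classes, and the index of $L^{(n)}$ exceeds $\mathrm{tow}(n)$. The bound on non-terminals follows. □

Theorems 2 and 3 match, and together they answer our question.

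**Theorem 4.** *For a non-decreasing function $h:\mathbb N\to\mathbb N$, the following are equivalent.*

1. *Every context free language stabilizes under every sequence of context sets with $\mathcal W_{h(n)}\subseteq\mathcal C_n$.*
2. *Every context free language stabilizes under every increasing sequence of closed context sets with $\mathcal W_{h(n)}\subseteq\mathcal C_n$.*
3. *The sequence $\log^* h(n)-n$ is unbounded above.*

*Proof.* Clearly 1 implies 2. Assume 3, and let $\kappa$ be given by Theorem 2 for a language $L$. For some $n$ we have $h(n)\ge\mathrm{tow}(n+\kappa)$. Then $\mathcal W_{h(n)}$ separates $L^{(n)}$ and is contained in $\mathcal C_j$ for all $j\ge n$. By Lemma 1, $L^{(j)}=L^{(n)}$ for all these $j$, which proves 1.

If 3 fails, there is a $\kappa$ with $h(n)\le\mathrm{tow}(n+\kappa)$ for all $n$. Begin the sequence of Theorem 3 at generation $\kappa$, whose language is context free by Lemma 2. This is a counterexample to 2. □

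## 6 Choosing the Context Sets from the Sample

We now let the learners choose their own contexts. A *usage distribution* $\mu$ is a probability distribution on the proper trees, common to all generations. We require that, for some $j$, every proper tree of size $z$ has probability at least $1/\mathrm{tow}(j,z)$. This is a weak condition. It holds, for example, for every probabilistic context free grammar which gives all proper trees positive probability.

Generation $n$ receives independent examples from $\mu$ conditioned on $L^{(n)}$. It takes as $\mathcal C_n$ the contexts occurring in the first $N_n\ge1$ examples. This is the rule of [13] recalled in section 2, with one occurrence required. With probability 1 every sentence appears infinitely often in the whole sample, so the learner converges to $(L^{(n)})^{\mathcal C_n}$.

**Theorem 5.** *(a) If $\log^*N_n-n\to\infty$, then for every usage distribution every non-empty context free language stabilizes with probability 1.*

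*(b) There is a usage distribution such that, for every $\kappa$, there are a context free language and increasing sample sizes $N_n\ge\mathrm{tow}(n+\kappa)$ for which, with probability at least $0.99$, the context sets increase and the language changes in every generation.*

*Proof.* (a) Take $\kappa$ from Theorem 2 and $j$ from the condition on $\mu$, and put $z_n=\mathrm{tow}(n+\kappa+j)$. Whatever happened in earlier generations, each sentence of $L^{(n)}$ of size at most $\mathrm{tow}(n+\kappa)$ is drawn with probability at least $1/z_n$. There are thus at most $z_n$ such sentences, and the probability that the first $N_n$ examples miss one of them is at most $z_n2^{-N_n/z_n}$. For large $n$ we have $N_n\ge2^{z_n}$, so these bounds have a finite sum. By the Borel–Cantelli lemma, with probability 1 the set $\mathcal C_n$ separates $L^{(n)}$ for all large $n$. Lemma 1 completes the proof.

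(b) Let $B_n=\mathrm{tow}(2,p_n)$, so that $B_{n+1}\ge B_n^8$. The words of $G_n$ have length at most $2p_n$, so the trees of $E_n$ have size at most $9p_n$. A tree is determined by listing its nodes in preorder, using 9 terminals and 3 degrees. Hence $|E_n|\le13^{9p_n}\le B_n^{1/2}$.

Give each tree of $E_n\setminus E_{n-1}$ the weight $1/B_n$, where $E_{-1}=\emptyset$. The total weight of $\Omega$ is then at most 1, and that of $\Omega\setminus E_n$ is at most $2B_{n+1}^{-1/2}\le2B_n^{-4}$. Give each proper tree of size $z$ outside $\Omega$ the weight $1/\mathrm{tow}(2,z)$, and normalize to obtain $\mu$. For $n\ge1$, a tree of $E_n\setminus E_{n-1}$ has size $z>p_{n-1}$. Since $p_n\le2^{p_{n-1}}$, its weight is at least $1/\mathrm{tow}(3,z)$. As $E_0$ is finite, $\mu$ is a usage distribution.

Suppose $K$ is of stage $n$ and $B_n^2$ examples are drawn from $L_K$. Since $E_n\subseteq L_K\subseteq\Omega$, the weight of $L_K$ lies between $1/B_n$ and 1. The probability that some tree of $E_n$ is missed is at most $B_n^{1/2}2^{-B_n}\le1/B_n$. The probability that some example lies outside $E_n$ is at most $B_n^2\cdot B_n\cdot2B_n^{-4}=2/B_n$. If neither happens, the context set is exactly $\mathrm{Con}(E_n)$, and Lemma 6 takes the language to stage $n+1$.

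Now start from generation $\kappa$ of Theorem 3 and put $N_n=B_{n+\kappa}^2$. The probability that any generation fails is at most $\sum_n3/B_n<0.01$. □

## 7 Conclusion

Repeated learning stabilizes when the contexts available to the learners are bounded [13], and also when they grow faster than every tower $\mathrm{tow}(n+\kappa)$. Between these extremes it may continue forever. The learners in our example never give up a context, and every sentence ever spoken is eventually among the examples from which they choose their contexts. Their over-generalization nevertheless makes the old contexts uninformative while it builds new distinctions beyond the reach of the next learner. The grammars grow at the largest possible rate, although the union of all generations is the very simple language $\Omega$, which is never reached.

The construction needs only one node per sentence with several proper children, and by Theorem 1 it cannot do with fewer. It does use the freedom to make some long contexts much more frequent than others of similar size. We do not know whether stabilization can fail when $\mathcal C_n$ is exactly $\mathcal W_{h(n)}$, or when the usage distribution comes from a probabilistic context free grammar and the sample sizes tend to infinity.
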